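\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}

\begin{document}

\title{The joint distribution of all the maximum likelihood estimators in the maximum entropy model with continuous weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the maximum entropy model with continuous weights, the edges of a graph on $n$ vertices are independent exponential variables with rates $\theta_i+\theta_j$. Yan, Zhao and Qin (2013) proved a central limit theorem for a fixed number of the maximum likelihood estimators. We study the joint density of all $n$ of them. At every point of the parameter space with nonnegative coordinates, we give its logarithm up to an error $C/m$. Here $C$ is an absolute constant and $m\ge1$ is the effective number of edges at the most strongly connected vertex, computed at that point. The ratio of the largest to the smallest rate is unrestricted. If the true potentials are nonnegative and $m\to\infty$, a cube root transformation of the whole vector is asymptotically standard normal in total variation, while the linearly standardized vector is not. These results rest on a formula for the log volume of any polytope that is a section of the positive orthant. Its error is at most an absolute constant times the sum of the cubed leverages, with no regularity condition.
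\end{abstract}

\vskip 5pt
Running title: Joint distribution of the maximum likelihood estimators

\section{Introduction}

Hillar and Wibisono (2013) proposed maximum entropy distributions on weighted graphs as a model of neural coding. A signal is stored in the potentials of $n$ vertices, sent through random edge weights such as differences of spike times, and decoded from the degrees. The decoder is the maximum likelihood estimator (MLE). Since the signal is the entire vector of potentials, the decoding error is described by the joint law of $n$ estimators.

Chatterjee, Diaconis and Sly (2011) proved uniform consistency for binary edges, and Hillar and Wibisono (2013) did so for weighted edges. Central limit theorems for a fixed number of coordinates are due to Yan and Xu (2013) and Yan, Zhao and Qin (2013). For continuous weights the latter require $M_n/L_n=o\{n^{1/16}/(\log n)^{1/8}\}$, where $M_n$ and $L_n$ are the largest and smallest rates. They ask what happens for statistics involving a growing number of the estimators, or all of them. Later work allows covariates (Wang, Zhang and Yan, 2022) or sparsity (Feng, Jin, Tian and Yan, 2026), again with limit theorems for a fixed number of vertex parameters.

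The natural candidate for the joint density is the saddlepoint formula, or $p^*$ formula (Barndorff-Nielsen, 1983). With $p$ parameters and $N$ independent, identically distributed observations, Katsevich (2025) bounds the relative error of the saddlepoint approximation by a quantity of order $p^2/N$. The same ratio governs the bias of functionals of the MLE (Portnoy, 1988; Lin et al., 2024). In the network model $p^2/N$ tends to $2$, even when all rates are equal.

The density can be written exactly in terms of the volume of the polytope of weighted graphs with given degrees. Known volume estimates are of two kinds. Asymptotic formulas have been proved by Fourier analysis under regularity conditions. Canfield and McKay (2009) treated constant margins, and Barvinok and Hartigan (2010, 2012) obtained Gaussian formulas and, for smooth margins, their Edgeworth correction; see also Isaev and McKay (2018). For an arbitrary bounded section of the orthant of codimension $p$, Barvinok and Rudelson (2024) determined the volume within a factor $e^{O(p)}$. This needs no regularity, but is too coarse to give a distribution.

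We prove a formula that has both the precision of the first kind and the generality of the second. For every such section its logarithmic error is $O(\sum_e h_e^3)$, where the leverages $h_e$ lie in $[0,1]$ and sum to $p$. In the network model with nonnegative potentials, $\sum_eh_e^3$ turns out to be bounded however unequal the potentials are. This gives the joint density of the MLE at all such points within a constant factor, and with vanishing relative error under a Lindeberg condition on one degree. Under the same conditions on the true parameter, it also gives an $n$-dimensional normal limit in total variation.

The proof replaces the exponential weights by gamma weights, lets the shape increase to infinity, and applies a maximum principle over all linear constraints of a given rank. The expansion at fixed means recalls Plefka (1982), and the flow is a jump analogue of the stochastic localization of Eldan (2013). We use no result from either work.

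The rest of the paper is arranged as follows. Section 2 states the volume formula, the joint density and the normal limit in Subsections 2.1, 2.2 and 2.3. Section 3 gives examples, and Section 4 a summary and discussion. The proofs are in the Appendices.

\section{Joint asymptotic distributions}

We describe the model for a general design. Let $x_1,\dots,x_N$ span $\R^p$, put $\lambda_e(\theta)=x_e^T\theta$, and assume that
\[
\Theta=\{\theta\in\R^p:\lambda_e(\theta)>0\text{ for all }e\}
\]
is nonempty. The weights $a_e$ are independent exponential variables with rates $\lambda_e(\theta)$, and $d=\sum_ea_ex_e$ is sufficient. In the \emph{network model}, $p=n\ge3$, the index $e$ runs over the pairs $i<j$, $\lambda_{ij}=\theta_i+\theta_j$, and $d$ is the degree sequence. Throughout, $C$ and the constants implicit in $O(\cdot)$ and $\asymp$ are absolute.

The set $\mathcal P(d)=\{a\in[0,\infty)^N:\sum_ea_ex_e=d\}$ is a polytope, and every nonempty bounded affine section of the orthant has this form. We always assume that it contains a point with positive coordinates. Let $\vol(d)$ be its $(N-p)$-dimensional volume divided by $\det(\sum_ex_ex_e^T)^{1/2}$. Then $d$ has density $\vol(d)e^{-\theta^Td}\prod_e\lambda_e(\theta)$.

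For $\mu\in(0,\infty)^N$ define
\[
V=\sum_e\mu_e^2x_ex_e^T,\qquad P_{ef}=\mu_e\mu_fx_e^TV^{-1}x_f,\qquad h_e=P_{ee}.
\]
The matrix $P$ is an orthogonal projection of rank $p$, and $h=(h_e)$ is the vector of leverages. Put
\[
A=\sum_eh_e^2,\quad B=\sum_{e,f}P_{ef}^3,\quad \Psi=\sum_eh_e^3,\quad
\cG=N+\sum_e\log\mu_e-\tfrac12\log\det(2\pi V).
\]
When these quantities are evaluated at a parameter $\theta$, we mean $\mu_e=1/\lambda_e(\theta)$. Then $V=(v_{ij})$ is the Fisher information matrix.

\subsection{The volume formula}

Call a positive point $a\in\mathcal P(d)$ \emph{balanced} if there is a $\theta\in\Theta$ with $\{1+h_e(a)\}a_e=1/\lambda_e(\theta)$ for all $e$. The following theorem is proved in Appendix A.

\begin{theorem}\label{thm:vol}
The following hold for every design and every $d$ as above.

(1) At every positive point $a\in\mathcal P(d)$,
\[
\log\vol(d)\ge\cG+\tfrac14A-\tfrac13B-C\Psi .
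\]

(2) At every $\theta\in\Theta$,
\[
\log\vol(d)\le\theta^Td-N+\cG+\tfrac34A-\tfrac13B+C\Psi .
\]

(3) A balanced point exists, and at every balanced point
\[
\big|\log\vol(d)-\cG-\tfrac14A+\tfrac13B\big|\le C\sum_eh_e^3 .
\]
\end{theorem}

Since $\Psi\le p\max_eh_e^2$, the error in (3) is always $O(p)$, the order obtained by Barvinok and Rudelson (2024). When the leverages are $O(p/N)$, it is $O(p^3/N^2)$.

\subsection{The joint density}

The MLE $\hat\theta$ solves $d=\sum_ex_e/\lambda_e(\hat\theta)$. The right side is a diffeomorphism from $\Theta$ onto the open cone generated by the $x_e$, with derivative $-V(\hat\theta)$. Hence, under $\theta$, the density of $\hat\theta$ at $\vartheta\in\Theta$ is exactly
\begin{equation}\label{eq:pstar}
p_\theta(\vartheta)=R(\vartheta)\,\frac{\det V(\vartheta)^{1/2}}{(2\pi)^{p/2}}
\prod_e\frac{\lambda_e(\theta)}{\lambda_e(\vartheta)}\exp\Big\{1-\frac{\lambda_e(\theta)}{\lambda_e(\vartheta)}\Big\},
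\end{equation}
where $\log R(\vartheta)=\log\vol\{\sum_ex_e/\lambda_e(\vartheta)\}-\cG(\vartheta)$. The $p^*$ formula treats $R$ as a constant. The formal Edgeworth approximation to $\log R$, as in Barvinok and Hartigan (2012), is
\[
\cE=\tfrac34A-\tfrac13B-\tfrac12h^TPh .
\]
In the network model, let $\theta_{(1)}\le\dots\le\theta_{(n)}$ be the ordered potentials and define
\[
m(\theta)=L_n^2\max_iv_{ii}=\sum_{j=2}^n\Big(\frac{\theta_{(1)}+\theta_{(2)}}{\theta_{(1)}+\theta_{(j)}}\Big)^2\ge1,
\qquad \Theta_0=\{\theta\in\Theta:\theta_{(1)}\ge-\theta_{(2)}/2\}.
\]
The set $\Theta_0$ contains every point of $\Theta$ with nonnegative coordinates. The next theorem is proved in Appendix B.

\begin{theorem}\label{thm:dens}
(1) For any design, at every $\vartheta\in\Theta$ where $h_e\le1/4$ and $|(Ph)_e|\le1/4$ for all $e$,
\[
|\log R-\cE|\le C\sum_e\{h_e^3+|(Ph)_e|^3\}.
\]

(2) In the network model, for every $n\ge3$ and every $\vartheta\in\Theta_0$,
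\[
|\log R(\vartheta)-\cE(\vartheta)|\le C/m(\vartheta).
\]
\end{theorem}

The conditions concern only the point $\vartheta$ at which the density is evaluated. The true parameter in \eqref{eq:pstar} is arbitrary, so the relative error bound also holds far in the tails.

\subsection{Asymptotic normality of the whole vector}

With $V$, $\lambda_e$ and $h_e$ evaluated at the true parameter and $\hat\lambda_e=\lambda_e(\hat\theta)$, put
\[
T=V^{-1/2}\sum_e\frac{x_e}{\lambda_e}\Big\{3-3\Big(\frac{\lambda_e}{\hat\lambda_e}\Big)^{1/3}-\frac{h_e}3\Big\},
\qquad b=V^{-1}\sum_e\frac{h_ex_e}{\lambda_e}.
\]
For a single exponential sample, $T$ reduces to the transformation of Wilson and Hilferty (1931). The proof of the last theorem is in Appendix C.

\begin{theorem}\label{thm:tv}
Consider any sequence of network models with nonnegative potentials and $m(\theta)\to\infty$.

(1) The total variation distance between the law of $T$ and $N(0,I_n)$ tends to zero.

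(2) The total variation distance between the law of $V^{1/2}(\hat\theta-\theta)$ and $N(0,I_n)$ has a positive lower limit.

(3) For any sequence of nonzero $c\in\R^n$, the ratio $c^T(\hat\theta-\theta-b)/(c^TV^{-1}c)^{1/2}$ is asymptotically standard normal.
\end{theorem}

\begin{remark}
The condition $m\to\infty$ says that no single edge contributes a fixed share of the variance of the degree of the most strongly connected vertex. It puts no bound on $M_n/L_n$. For instance, it holds if the potentials are positive and a diverging number of them are at most twice the smallest. It cannot be dropped from (1). For $\theta_i=2^i$, the projection of $T$ on the unit vector proportional to the first column of $V^{1/2}$ is at most $3v_{11}^{-1/2}\sum_j\lambda_{1j}^{-1}\le C$.
\end{remark}

\begin{remark}
Let $S_n\subset\R^n$ be any Borel set of standard Gaussian measure $0.95$. Under the conditions of Theorem \ref{thm:tv}, the region $\{\theta:T(\theta)\in S_n\}$ has coverage tending to $0.95$. Thus one limit theorem calibrates maxima, sums of squares and any other function of $T$. Part (3) answers the question of Yan, Zhao and Qin (2013, Remark 3) on linear combinations, for continuous weights under these conditions.
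\end{remark}

\begin{remark}
Theorem \ref{thm:dens}(1) also applies outside $\Theta_0$. From $V\succeq(n-2)M_n^{-2}I$ we get $h_e\le h_*:=2(M_n/L_n)^2/(n-2)$. Hence $\|Ph\|^2\le nh_*$ and $|(Ph)_e|\le n^{1/2}h_*$. The error therefore tends to zero at points with $M_n/L_n=o(n^{1/8})$, whatever the signs of the potentials.
\end{remark}

\section{Examples}

We illustrate the results by exact calculations. No simulation is used.

Consider first the polytope of doubly stochastic $n\times n$ matrices, for which $N=n^2$ and $p=2n-1$. The point $a_{ij}=1/n$ is balanced, and there $A=(2-1/n)^2$, $B=2-1/n^2$ and $\Psi\le8/n$. By Theorem \ref{thm:vol}, its Euclidean volume is
\[
(2\pi)^{-n+1/2}\,n^{-(n-1)^2}\exp\{n^2+1/3+O(1/n)\}.
\]
This recovers the formula of Canfield and McKay (2009) and provides a check on the coefficients. Table \ref{tab} compares the approximation with the exact volumes listed by Beck and Pixton (2003).

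\begin{table}[h]\centering
\caption{Logarithm of the Euclidean volume of the doubly stochastic matrices.}\label{tab}
\vskip5pt
\begin{tabular}{cccc}\hline
$n$ & Gaussian term only & With $A/4-B/3$ & Exact\\ \hline
3 & $0.011$ & $0.076$ & $0.118$\\
4 & $-2.909$ & $-2.789$ & $-2.779$\\
5 & $-9.021$ & $-8.865$ & $-8.867$\\ \hline
\end{tabular}
\end{table}

In the network model with equal potentials, $m=n-1$, $Ph=h$, $A=2+O(1/n)$ and $B=1+O(1/n)$. Thus $R=e^{1/6}+O(1/n)$. By Theorem \ref{thm:tv}(3), the standardized error of the average of the $\hat\theta_i$ tends to $N(\sqrt2,1)$. A nominal $95\%$ interval that ignores $b$ has limiting coverage of about $71\%$.

Finally, Yan, Zhao and Qin (2013) simulated $\theta_i=\widetilde M+i\widetilde M^2/n$. For $1\le\widetilde M\le n$ this design has $m\asymp n/\widetilde M$, so the conditions of Theorem \ref{thm:tv} hold exactly when $\widetilde M=o(n)$. They reported a good normal fit at $\widetilde M=n^{1/2}$, far outside the range of their theorem, and a poor fit for $\hat\theta_1$ at $\widetilde M=n$.

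\section{Summary and discussion}

We have approximated the volume of any polytope that is a section of the positive orthant, with an error controlled by the cubed leverages alone. For the network model with nonnegative potentials, this yields the joint density of all the estimators and, when $m\to\infty$, a normal limit for the whole vector. Unequal potentials do little harm because an edge whose larger potential has rank $j$ has leverage $O(1/j)$. There are fewer than $j$ such edges, so the cubes are summable.

Three limitations remain. The constants are not made explicit. When one potential is close to the negative of many others, many edges can have leverage of order one; Theorem \ref{thm:vol} then holds but gives only an error $O(n)$. Lastly, the proof uses the fact that tilting a gamma variable only rescales it, so it does not cover the two discrete types of weights.

\section*{Appendix A}

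Products and powers of vectors are taken coordinatewise. We write $[v]$ for $\operatorname{diag}(v)$, $\one$ for the vector of ones and $\one_e$ for a coordinate vector. The norm $\|\cdot\|_u$ is the $\ell_u$ norm of a vector or the Schatten norm of a matrix, and $\|v\|=\|v\|_2$.

Let $P=UU^T$, with $U^TU=I_p$, be any orthogonal projection of rank $p$ on $\R^N$, and put $P^{\circ2}=(P_{ef}^2)$. Define
\begin{gather*}
A_e=\sum_fh_fP_{ef}^2,\quad B_e=\sum_fP_{ef}^3,\quad G_e=\sum_{f,g}P_{ef}P_{eg}P_{fg}^2,\quad \Psi_e=\sum_fh_f^2P_{ef}^2,\\
q_e=h_e^2+A_e,\qquad q(v)=\sum_fq_fv_f^2,\qquad r_e=h_e^3+q(P\one_e).
\end{gather*}
Then $\sum A_e=A$ and $\sum B_e=\sum G_e=B$. Using $\sum_fP_{ef}^2=h_e$, $P_{ef}^2\le h_eh_f$ and the inequalities of Jensen and Young, we obtain
\begin{gather}
\sum_f|P_{ef}|^3\le q_e\le2h_e,\qquad 0\le G_e\le A_e,\qquad r_e\le3,\qquad \sum_e(r_e+q_e^{3/2})\le C\Psi,\label{eq:el1}\\
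h_eq_e+\Psi_e+\sum_f(P_{ef}^4+h_f|P_{ef}|^3)\le Cr_e,\label{eq:el2}\\
0\preceq P^{\circ2}\preceq[h],\qquad \|P^{\circ2}v\|^2\le q(v),\qquad \|P[v]P\|_u^u\le\sum_fh_f|v_f|^u\quad(u\ge1).\label{eq:el3}
\end{gather}

For positive $w$, let $P(w)$ be the projection onto the range of $[w]U$, and put $D(w)=-\frac12\log\det(U^T[w^2]U)$. Functions of $P$ thereby become functions of $w$. The derivatives $\partial_eF$ and $\nabla F$ are taken at $w=\one$, and
\[
\cR F=F(w)-F(\one)-\nabla F^T(w-\one).
\]
A dot denotes differentiation along $w=e^{tv}$ at $t=0$. Reweightings compose, so the next lemma applies at every point of a path, with the current projection in place of $P$.

\begin{lemma}\label{lem:der}
(1) $\partial_eD=-h_e$, $\partial_eA=4(h_e^2-A_e)$, $\partial_eB=6(B_e-G_e)$ and $\partial_e\Psi=6(h_e^3-\Psi_e)$.

(2) $|\ddot D|\le2\sum_fh_fv_f^2$ and $\|\dot h\|^2+|\ddot A|+|\ddot B|+|\ddot\Psi|\le Cq(v)$.

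(3) Put $\pi=P\one_e$ and $\cN(v)=q(v)+\|v\|_4^4$. If $v_e=0$, then each $X\in\{h_e^2,h_e^3,A_e,B_e,G_e,\Psi_e\}$ satisfies $|\dot X|\le C\{h_e^3+\cN(\pi)+\cN(v)\}$.
\end{lemma}

\begin{proof}
We have $\dot P=[v]P+P[v]-2P[v]P$ and $\dot h=2([h]-P^{\circ2})v$. These give (1) and the bounds on $\ddot D$ and $\dot h$.

Put $\|Y\|_h^2=\tr(Y[h]Y^T)$. Then $\|[v]P\|_h^2+\|P[v]\|_h^2=q(v)$. Since $I-2P$ is orthogonal, $\|\dot P\|_h^2\le2q(v)$. Let $K$ be $[h]$, $[h^2]$ or $P^{\circ2}$. Then
\[
\tfrac12\tr(K\ddot P)=\sum_fv_f^2(PK)_{ff}+\tr K\{[v]P[v]-2[v]P[v]P-2\dot P[v]P\}.
\]
As $0\preceq K\preceq[h]$ and $|(PK)_{ff}|\le q_f$, the Cauchy--Schwarz inequality bounds this by $Cq(v)$. The other terms of $\ddot A$, $\ddot\Psi$ and $\ddot B$ are $2\|\dot h\|^2$, $6\sum h_f\dot h_f^2$ and $6\sum P_{fg}\dot P_{fg}^2$. The last is at most $6\|\dot P\|_h^2$ in absolute value, because $|P_{fg}|\le(h_f+h_g)/2$. This proves (2).

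In (3), $\dot\pi=(I-2P)(v\pi)$. The vectors $\dot\pi$, $v\pi$, $\pi^2$, $h\pi$, $P^{\circ2}\pi$ and $\dot h$ all have squared norm at most $C\{\cN(\pi)+\cN(v)\}$. Now $|\dot h_e|\le2h_e^{1/2}\|\dot\pi\|$, and
\begin{gather*}
\dot A_e=2\langle h\pi,\dot\pi\rangle+\langle\dot h,\pi^2\rangle,\quad
\dot\Psi_e=2\langle h^2\pi,\dot\pi\rangle+2\langle h\dot h,\pi^2\rangle,\quad
\dot B_e=3\langle\pi^2,\dot\pi\rangle,\\
\dot G_e=\langle P^{\circ2}\pi,2\dot\pi+4v\pi\rangle-4\tr(P[\pi]P[\pi]P[v]).
\end{gather*}
By H\"older's inequality and \eqref{eq:el3}, the trace is bounded by $\sum h_f(|\pi_f|^3+|v_f|^3)\le\cN(\pi)+\cN(v)$.
\end{proof}

For $w\in[1/2,2]^N$ we have $h_e(w)\le16h_e$. Integrating Lemma \ref{lem:der} and using Young's inequality therefore gives, for such $w$,
\begin{equation}\label{eq:stab}
|D(w)+h^T(w-\one)|+|A(w)-A|+|B(w)-B|+\Psi(w)\le C(\Psi+\|w-\one\|_3^3).
\end{equation}
The next lemma allows one weight to come arbitrarily close to zero.

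\begin{lemma}\label{lem:pert}
Let $h_e\le1/5$, $\pi=P\one_e$, $0<\zeta<1$ and $\eta=\zeta^2-2\zeta$. Suppose that $0<w_e\le1$ and $w_e=1-\zeta+O(\zeta h_e)$. For $f\ne e$, suppose that $w_f\in[1/2,2]$ and $w_f=1+\zeta\pi_f+O(\zeta h_e|\pi_f|+\zeta\pi_f^2)$. Then, up to errors $O(\zeta^2r_e)$,
\begin{gather*}
\cR D=-\tfrac12h_e(1-w_e)^2+\tfrac14\eta^2h_e^2-\tfrac12\zeta^2A_e+\zeta\eta B_e+\zeta^2G_e,\qquad \cR\Psi=0,\\
\cR A=(\eta^2+2\zeta^2)h_e^2-2\zeta^2A_e,\qquad \cR B=(6\zeta^2-2\zeta^3)B_e-3\zeta^2G_e .
\end{gather*}
\end{lemma}

\begin{proof}
Put $M=U^T[w^2-\one]U$. Since $I/5\preceq I+M\preceq4I$,
\[
\cR D=-\tfrac12\sum_fh_f(w_f-1)^2+\tfrac14\tr M^2+O(\|M\|_3^3).
\]
By \eqref{eq:el2}, the terms $f\ne e$ of the sum add up to $\zeta^2A_e+O(\zeta^2r_e)$. Separating the term $e$ in $M$ and using \eqref{eq:el3} gives $\|M\|_3\le C\zeta r_e^{1/3}$. Write $w^2-\one=\eta\one_e+2\zeta\pi+\varepsilon$. Then $|\varepsilon|\le C\zeta|\pi|$ and $\sum_{f\ne e}\varepsilon_f^2\le C\zeta^2r_e$. Dropping $\varepsilon$ from $\tr M^2=(w^2-\one)^TP^{\circ2}(w^2-\one)$ leaves $\eta^2h_e^2+4\zeta\eta B_e+4\zeta^2G_e$. The error is at most
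\[
C\zeta\sum_f|\varepsilon_f|\{\pi_f^2+(P^{\circ2}|\pi|)_f\}\le C\zeta^2r_e,
\]
where the term $f=e$ is $O(\zeta^2h_eq_e)$ and the others are bounded by Cauchy--Schwarz. This proves the formula for $D$.

For $F\in\{A,B,\Psi\}$ we change the weights in two steps. First move along $w'=e^{tv}$, $0\le t\le1$, where $v_e=0$ and $v_f=\log w_f$ otherwise. Thus $|v|\le C\zeta|\pi|$. Let primes denote quantities at $w'$. The resolvent identity gives $P'\one_f=w'_f[w'](P\one_f+\varepsilon^f)$, where
\[
\varepsilon^f=-U(U^T[w'^2]U)^{-1}U^T[w'^2-\one]P\one_f,\qquad \|\varepsilon^f\|^2\le C\sum_g\pi_g^2P_{fg}^2 .
\]
Therefore
\[
\sum_gA'_g\pi_g^2=\sum_fh'_f\sum_g\pi_g^2P_{fg}'^{\,2}\le C\sum_gA_g\pi_g^2 .
\]
It follows that $\cN'(\pi)\le Cr_e$. Taking $f=e$ above also gives $\cN'(\pi')\le Cr_e$. By Lemma \ref{lem:der}(1)--(2), the first step changes $F$ by $\sum_{f\ne e}\partial_fF\,(w_f-1)+O(\zeta^2r_e)$. By Lemma \ref{lem:der}(3), applied to $v/\zeta$, it changes $\partial_eF$ and the six quantities $X$ by $O(\zeta r_e)$. Moreover $h_e'/(1-h_e')\le4h_e/(1-h_e)$, so $h_e'\le1/2$.

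Next multiply the $e$th weight by $t\in(0,1]$. In this paragraph unmarked quantities refer to the end of the first step. Put $\tau=(t^2-1)/\{1+(t^2-1)h_e\}$. The new projection has entries $t^{\delta_{fe}+\delta_{ge}}(P_{fg}-\tau\pi_f\pi_g)$. Hence
\begin{align*}
A(t)&=A-2\tau A_e+\tau^2\|\pi\|_4^4+(t^4-1)(1-\tau h_e)^2h_e^2,\\
B(t)&=B-3\tau G_e+3\tau^2\|P\pi^2\|^2-\tau^3B_e^2+(1-\tau h_e)^3\{2(t^3-1)B_e+(t^3-1)^2h_e^3\},\\
\Psi(t)&=\textstyle\sum_f(h_f-\tau\pi_f^2)^3+(t^6-1)(1-\tau h_e)^3h_e^3 .
\end{align*}
The function $\tau-(t^2-1)$ and its first two derivatives are $O(h_e)$. So the second derivatives of $A(t)$, $B(t)$ and $\Psi(t)$ agree with those of $t^4h_e^2-2t^2A_e$, $2t^3B_e-3t^2G_e$ and $0$, up to $O(h_eq_e+\Psi_e)$. By the first step, this error is at most $C$ times the original $r_e$. Apply Taylor's formula between $t=1$ and $t=w_e$. Replacing $1-w_e$ by $\zeta$ in the remainder costs $O(\zeta^2h_eq_e)$, which completes the proof.
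\end{proof}

Let $\gamma_\alpha$ be the gamma density with shape $\alpha$ and unit scale, and $\psi$ the digamma function. Define
\[
Z_\alpha(P,a^0,c)=(2\pi\alpha)^{p/2}\int_{a^0+\ker P}e^{-c^T(a-a^0)}\prod_e\gamma_\alpha(a_e)\,da,
\]
with Euclidean measure on the affine subspace. Put $\kappa^+=3/4$, $\kappa^-=1/4$ and
\[
\cE^\pm=\kappa^\pm A-B/3,\qquad J^\pm=\cE^\pm/\alpha\pm\Lambda\Psi,\qquad \ell(\alpha)=1+\log\frac{\alpha}{\alpha-1}.
\]
In the next lemma $N$ and $p$ are fixed, and $P$ ranges over all projections of rank $p$.

\begin{lemma}\label{lem:ext}
Fix $\alpha>1$ and $\Lambda\ge0$. Suppose that $(P,a^0)$ maximizes $\log Z_\alpha(P,a^0,0)-J^+(P)$ (case $+$), or that $(P,c)$ minimizes $\log Z_\alpha(P,\alpha\one,c)-J^-(P)$ (case $-$). Let $a$ have density proportional to the integrand, and put $I_e=\psi(\alpha)-\E\log a_e$. For an absolute constant $C_0\ge1$,
\[
\pm\Big(\sum_eI_e-\frac{\cE^\pm}{\alpha^2}\Big)-\frac p{2\alpha}\le
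\begin{cases}C_0(1+\Lambda)\ell(\alpha)\Psi&\text{always},\\ C_0\Psi/\alpha^2&\text{if }\alpha\ge2\text{ and }\Lambda\le1/3.\end{cases}
\]
\end{lemma}

\begin{proof}
\emph{Step 1: extremality bounds the Laplace transform.} Put $K(w)=D(w)+J^\pm(w)-J^\pm(\one)$. The substitution $a=wa'$ maps $a^0/w+\ker P(w)$ onto $a^0+\ker P$. By the coarea formula its Jacobian is $e^{D(w)}\prod_fw_f$.

In case $+$, this substitution and maximality give
\[
\log\E e^{-u^Ta}\le\alpha\sum_f\log w_f+K(w),\qquad w=1/(\one+u)>0 .
\]
For $y$ in the range of $P$, the variable $y^Ta$ is constant. Taking $u=ty$ and letting $t\to0$ from both sides shows that $y^Ta=y^T(\alpha\one+\nabla K)$. Hence
\begin{equation}\label{eq:up}
\log\E e^{-\rho a_e}\le\alpha\sum_f\log w_f+K(w)+y^T(\alpha\one+\nabla K),\qquad w=\frac1{\one+\rho\one_e+y}>0 .
\end{equation}
Shifting $a^0$ by $t\one_e$, $t>0$, gives $\E(1+t/a_e)^{\alpha-1}\le e^t$. Thus $\E a_e^{-1}\le1/(\alpha-1)$ by Fatou's lemma, and $I_e\le\ell(\alpha)$ by Jensen's inequality.

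In case $-$, let $w>0$ and $w-\one\in\ker P$. The substitution and minimality give
\[
\log\E e^{-u^T(a-\alpha\one)}\ge\alpha\sum_f(\log w_f-w_f+1)+K(w)-\alpha(c+u)^T(w-\one).
\]
Taking $u=0$ and $w\to\one$ shows that $\alpha c-\nabla K$ is orthogonal to $\ker P$. Hence
\begin{equation}\label{eq:low}
\log\E e^{-\rho a_e}\ge\alpha\sum_f(\log w_f-w_f+1)+\cR K-\alpha\rho w_e .
\end{equation}

Frullani's integral gives
\begin{equation}\label{eq:fru}
I_e=\int_0^\infty\{\E e^{-\rho a_e}-(1+\rho)^{-\alpha}\}\frac{d\rho}\rho .
\end{equation}
In case $-$, the choice $w=\one$ in \eqref{eq:low} now yields $-I_e\le\log\alpha-\psi(\alpha)\le1$. So $\pm I_e\le\ell(\alpha)$ in both cases.

Put $\zeta=\rho/(1+\rho)$, and write the right side of \eqref{eq:up} or \eqref{eq:low} as $\alpha\log(1-\zeta)+\Delta$. By \eqref{eq:fru}, $\pm I_e\le\pm\int_0^1(e^\Delta-1)\,d\nu$, where
\begin{equation}\label{eq:mom}
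d\nu=(1-\zeta)^{\alpha-1}\frac{d\zeta}\zeta,\qquad \int\zeta^j\,d\nu=\frac{(j-1)!}{\alpha(\alpha+1)\cdots(\alpha+j-1)} .
\end{equation}

\emph{Step 2: indices with $h_e\le1/5$ and $\Lambda r_e\le1$.} Let $\pi$ and $\eta$ be as in Lemma \ref{lem:pert}. In case $+$ take $y=-\zeta\pi$. Then $w_f=1/(1-\zeta\pi_f)$ for $f\ne e$, and $w_e=(1-\zeta)/\{1-h_e\zeta(1-\zeta)\}$. With $\chi(x)=-\log(1-x)-x$,
\[
\Delta=\alpha\Big\{\chi(h_e\zeta(1-\zeta))+\sum_{f\ne e}\chi(\zeta\pi_f)-h_e\zeta^2\Big\}+\cR K+\nabla K^T(w-\one-\zeta\pi).
\]
The expression in braces is nonpositive, since $\chi(x)\le x^2$ for $|x|\le1/2$. It equals
\[
-\tfrac12h_e\zeta^2+\tfrac12h_e^2\zeta^2\eta+\tfrac13\zeta^3B_e+O(\zeta^3r_e).
\]
Also $w_e=1-\zeta+h_e\zeta(1-\zeta)^2+O(h_e^2\zeta^2)$, and $|\partial_fJ^+|\le C(1+\Lambda)q_f$. So the last term of $\Delta$ is
\[
h_e\zeta-\zeta\partial_eJ^+-h_e^2\zeta\eta-\zeta^2A_e+O\{(1+\Lambda)\zeta^2r_e\}.
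\]

In case $-$ put $k=(1+1/\alpha)(1-\zeta)^2$ and take
\[
w=\one+\zeta\,\frac{1-h_ek}{1-h_e}(\pi-\one_e).
\]
Then $w_e=(1-\zeta)(1+x)$ with $x=h_e(1+1/\alpha)\zeta(1-\zeta)$, and
\[
\Delta=-\frac\alpha2x^2-\frac\alpha2\zeta^2h_e\frac{(1-h_ek)^2}{1-h_e}+\frac\alpha3\zeta^3B_e+\cR K+O(\alpha\zeta^3r_e).
\]
Here $|1-k|\le C(\zeta+1/\alpha)$ and
\[
\frac{(1-h_ek)^2}{1-h_e}=1+h_e(1-2k)+\frac{h_e^2(1-k)^2}{1-h_e}.
\]

Both choices of $w$ satisfy the hypotheses of Lemma \ref{lem:pert}, because $\pi_f^2\le h_e(1-h_e)$ for $f\ne e$. Put $s=\zeta+\alpha\zeta^2$. Substituting that lemma gives
\begin{equation}\label{eq:delta}
\Delta=h_ef^\pm-\zeta j_e+Q_e^\pm+O\{(1+\Lambda)r_e\zeta s\},
\end{equation}
where $j_e=\partial_eJ^+$ in case $+$, $j_e=0$ in case $-$, $f^-=-(\alpha+1)\zeta^2/2$, $f^+=\zeta+f^-$, and
\begin{align*}
Q_e^+&=S_e+\{\tfrac\alpha2\zeta^2\eta-\zeta\eta+\zeta^2(1-\zeta)^2\}h_e^2-\zeta^2A_e,\\
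Q_e^-&=S_e+\{\tfrac{(\alpha+1)^2}{2\alpha}\zeta^2(1-\zeta)^2-\tfrac\alpha2\zeta^2\}h_e^2,\\
S_e&=\tfrac14\eta^2h_e^2-\tfrac12\zeta^2A_e+(\zeta\eta+\tfrac\alpha3\zeta^3)B_e+\zeta^2G_e\\
&\quad+\tfrac{\kappa^\pm}\alpha\{(\eta^2+2\zeta^2)h_e^2-2\zeta^2A_e\}-\tfrac1{3\alpha}\{(6\zeta^2-2\zeta^3)B_e-3\zeta^2G_e\}.
\end{align*}
We have $|f^\pm|\le s$, $|Q_e^\pm|\le Cq_e\zeta s$ and $|j_e|\le C(q_e+\Lambda r_e)$. Since $\Lambda r_e\le1$, it follows from \eqref{eq:el1}--\eqref{eq:el2} that
\[
|\Delta^2-(h_ef^\pm)^2|+|\Delta|^3\le C(1+\Lambda)r_e(s^2+s^3).
\]
In case $+$ we have $\Delta\le C$, so $e^\Delta\le1+\Delta+\Delta^2/2+C|\Delta|^3$. In case $-$ we use $e^\Delta\ge1+\Delta+\Delta^2/2+\Delta^3/6$. Define, for every index $e$,
\[
H_e=\int\{h_ef^\pm-\zeta j_e+Q_e^\pm+\tfrac12(h_ef^\pm)^2\}\,d\nu .
\]
As $\int(s^2+s^3)\,d\nu\le C/\alpha^2$, the indices of this step satisfy
\begin{equation}\label{eq:edge}
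\pm(I_e-H_e)\le C(1+\Lambda)r_e/\alpha^2 .
\end{equation}

\emph{Step 3: the other indices.} For these, $(1+\Lambda)r_e\ge5^{-3}$. Since $\pm I_e\le\ell(\alpha)$ and $|H_e|\le C(1+\Lambda r_e)$,
\[
\pm(I_e-H_e)\le C(1+\Lambda)\ell(\alpha)r_e .
\]
Suppose now that $\alpha\ge2$ and $\Lambda\le1/3$, so that these indices have $h_e>1/5$. We show that \eqref{eq:edge} still holds. For $\zeta\le1/2$, use the same $w$ as before in case $+$, and $w=\one+\zeta(\pi-\one_e)$ in case $-$. Then $w\in[1/2,2]^N$ and $\|w-\one\|\le C\zeta$, so $\cR K=O(\zeta^2)$ by Lemma \ref{lem:der}. Expanding \eqref{eq:up} or \eqref{eq:low} to second order gives $\Delta=h_ef^\pm-\zeta j_e+O(\zeta s)$. This is \eqref{eq:delta}, as $r_e\asymp1$, and the argument of Step 2 applies on $(0,1/2]$.

The range $\zeta>1/2$, that is $\rho>1$, contributes $O(\alpha^22^{-\alpha})$ to $H_e$. In case $-$ it contributes at least $-C2^{-\alpha}$ to \eqref{eq:fru}. In case $+$ we have $\E e^{-\rho a_e}\le\E e^{-a_e}\le C2^{-\alpha}$ and $\E e^{-\rho a_e}\le\E(\rho a_e)^{-1}\le1/\rho$. By the geometric mean of these bounds, the contribution is at most $C2^{-\alpha/2}$. This proves \eqref{eq:edge}.

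\emph{Step 4: summation.} We have $\sum h_e=p$, $\sum j_e=0$ and $\int f^\pm d\nu=\pm1/(2\alpha)$. Put $z_j=(\alpha+1)\cdots(\alpha+j-1)\zeta^j/\alpha$, so that $\int z_j\,d\nu=(j-1)!/\alpha^2$ by \eqref{eq:mom}. Collecting powers of $\zeta$ gives
\begin{align*}
\textstyle\sum_e\{Q_e^++\frac12(h_ef^+)^2\}&=(3z_2-\tfrac32z_3+\tfrac18z_4)A+(\tfrac13z_3-z_2)B,\\
\textstyle\sum_e\{Q_e^-+\frac12(h_ef^-)^2\}&=(\tfrac32z_2-z_3+\tfrac18z_4)A+(\tfrac13z_3-z_2)B .
\end{align*}
Thus $\sum_eH_e=\pm p/(2\alpha)+\cE^\pm/\alpha^2$. The lemma follows from $\sum r_e\le C\Psi$.
\end{proof}

Set $\Lambda(\alpha)=C_0/\alpha$ for $\alpha\ge3C_0$, and extend it continuously to $(1,3C_0)$ by solving $\Lambda'=-C_0(1+\Lambda)\ell$. Since $\ell$ is integrable at $1$, the function $\Lambda$ is bounded by an absolute constant.

\begin{proposition}\label{prop:flow}
With $\Lambda=\Lambda(\alpha)$, for all $\alpha>1$, $P$, $a^0$ and $c$,
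\[
\log Z_\alpha(P,a^0,0)\le J^+(P),\qquad \log Z_\alpha(P,\alpha\one,c)\ge J^-(P).
\]
\end{proposition}

\begin{proof}
Fix $N$ and $p$. In each case put $\Phi=\pm(\log Z_\alpha-J^\pm)$. In case $+$ we may take $a^0$ in the range of $P$. In case $-$, rescaling gives
\[
Z_\alpha(P,\alpha\one,c)=\Big(\frac{2\pi}\alpha\Big)^{p/2}\Big\{\frac{\alpha^\alpha e^{-\alpha}}{\Gamma(\alpha)}\Big\}^N\int_{(\one+\ker P)\cap(0,\infty)^N}e^{-c'^T(a-\one)}\prod_ea_e^{\alpha-1}\,da,
\]
and we use $c'=\alpha(I-P)(\one+c)\in\ker P$ as the variable. With $a^0$ or $c'$ held fixed, $\partial_\alpha\log Z_\alpha=\pm p/(2\alpha)-\sum_eI_e$. Differentiation from the right is justified because an integrable log-concave function decays exponentially. By Lemma \ref{lem:ext} and the choice of $\Lambda$, the right derivative of $\Phi$ in $\alpha$ is nonnegative at any point that maximizes $\Phi$ for the given $\alpha$.

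On a compact interval of values $\alpha>1$, the function $\Phi$ is upper semicontinuous. It tends to $-\infty$, uniformly in $P$ and $\alpha$, as $\|a^0\|$ or $\|c'\|$ tends to infinity. The projections form a compact set, so the maximum is attained.

Next, $\limsup_{\alpha\to\infty}\sup\Phi\le0$. Indeed, let $g_\alpha$ be the joint density of $N$ independent standardized gamma variables. By Stirling's formula and log-concavity, $e^{\|x\|}$ times its difference from the standard normal density tends to zero uniformly. This settles case $+$. In case $-$, first use $\int_{\ker P}g_\alpha(x)e^{-u^Tx}dx\ge\int_{\ker P}\{g_\alpha(x)g_\alpha(-x)\}^{1/2}dx$.

Suppose that $\Phi>0$ somewhere, say at $\alpha_1$. For small $\epsilon>0$, the function $\Phi-\epsilon/\alpha$ then attains a positive maximum over $\alpha\ge\alpha_1$ and the other variables. Its right derivative there is at least $\epsilon/\alpha^2$, a contradiction.
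\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:vol}]
The sections of the orthant that occur here are bounded, so we may let $\alpha\downarrow1$ in Proposition \ref{prop:flow}. Dividing the coordinates by those of $a$ gives $\vol(d)=e^{\cG(a)}Z_1(P(a),\one,-\one)$, which proves (1). Multiplying them by $\lambda_e(\theta)$ gives $\vol(d)=e^{\theta^Td-N+\cG(\theta)}Z_1(P(\theta),a^0,0)$ for a suitable $a^0$, which proves (2).

For $u\in[1/2,1]^N$, let $a(u)$ maximize $\sum u_e\log a_e$ over $\mathcal P(d)$. It is positive, unique and continuous in $u$. By the Lagrange condition, $u_e/a_e(u)=\lambda_e(\theta)$ for some $\theta\in\Theta$. Brouwer's theorem gives a fixed point of $u\mapsto1/\{\one+h(a(u))\}$, and hence a balanced point.

At any balanced point, apply (2) with the associated $\theta$, and \eqref{eq:stab} with $w=\one+h$. With all quantities evaluated at $a$,
\[
\log\vol(d)\le\cG+\sum_e\Big\{\log(1+h_e)+\frac1{1+h_e}-1\Big\}-A+\tfrac34A-\tfrac13B+C\Psi .
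\]
The sum is $A/2+O(\Psi)$. Together with (1), this proves (3).
\end{proof}

\section*{Appendix B}

We first transfer Theorem \ref{thm:vol} to the fitted means.

\begin{proposition}\label{prop:trial}
Evaluate all quantities at $\vartheta\in\Theta$. If $Py=y$, $Pz=0$ and $\|y\|_\infty,\|z\|_\infty\le1/2$, then
\[
|\log R-\cE|\le C(\Psi+\|y\|_3^3+\|z\|_3^3)+\tfrac12\|h-y-z\|^2 .
\]
\end{proposition}

\begin{proof}
Let $d=\sum x_e/\lambda_e$. The point $(\one-z)/\lambda$ lies in $\mathcal P(d)$, and $\lambda(\one-y)$ is the vector of rates of some parameter in $\Theta$. Also $\sum z_e=0$, since $P\one=\one$. Apply Theorem \ref{thm:vol}(1)--(2) at these two points and use \eqref{eq:stab}. Up to $C(\Psi+\|y\|_3^3+\|z\|_3^3)$,
\[
-\tfrac12\|z\|^2+h^Tz+\cE^-\le\log R\le\tfrac12\|y\|^2-h^Ty+\cE^+ .
\]
The two ends equal $\cE-\frac12\|(I-P)h-z\|^2$ and $\cE+\frac12\|Ph-y\|^2$.
\end{proof}

Now consider the network model at a point $\theta\in\Theta_0$, with $\theta_1\le\dots\le\theta_n$. Put $s_i=\theta_i$ for $i\ge3$, and $s_1=s_2=\max\{\theta_2,(\sum_{l\ge3}\theta_l^{-2})^{-1/2}\}$. Define
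\[
k_i=\sum_{l=1}^n\min(1,s_i^2/s_l^2),\qquad \sigma_i=s_i/k_i^{1/2},\qquad \omega_{ij}=\min(s_i/s_j,s_j/s_i).
\]
The sequences $s_i$, $k_i$ and $\sigma_i$ are nondecreasing. Moreover $k_i\ge i$, $k_1\asymp m$ and $k_i\ge\omega_{ij}^2k_j$. For $i<j$ we have $s_j/2\le\lambda_{ij}\le2s_j$, with one exception: if $s_2>\theta_2$, the lower bound may fail for the edge $12$. In that case $k_1=k_2=3$. For fixed $t>0$,
\begin{equation}\label{eq:sums}
\sum_ik_i^{-1-t}\le C_tm^{-t},\qquad \sum_j\omega_{ij}^t/k_j\le C_t .
\end{equation}
For the second bound, group the indices by the dyadic interval containing $s_j$. Within a group, each $k_j$ is at least a quarter of the size of the group.

\begin{lemma}\label{lem:inv}
(1) $V\succeq[\sigma^{-2}]/12$, and $h_{ij}\le96/k_j$ for $i<j$.

(2) There is an absolute $\epsilon\in(0,1/8]$ such that, for every $g\in\R^n$,
\[
|(V^{-1}g)_i|\le C\beta_is_i/k_i,\qquad\text{where }\beta_i=\max_j\omega_{ij}^\epsilon s_j|g_j| .
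\]

(3) Let $0\le t\le\epsilon/2$ and $|\gamma_{ij}|\le k_j^{t-1}$ for $i<j$, with $\gamma=0$ on an exceptional edge. Put $g=\sum_e\gamma_ex_e/\lambda_e$. Then $\beta_i\le Ck_i^t$. For $2\le u\le3$, the sum of $|(P\gamma)_e|^u$ over the nonexceptional edges is at most $C\sum_ik_i^{1-u(1-t)}$.
\end{lemma}

\begin{proof}
(1) Put $s_{n+1}=\infty$. Since $\sum_{i<j\le l}(z_i+z_j)^2\ge(l-2)\sum_{i\le l}z_i^2$,
\[
4z^TVz\ge\sum_{l\ge2}(s_l^{-2}-s_{l+1}^{-2})(l-2)\sum_{i\le l}z_i^2=\sum_iz_i^2\sum_{l\ge3}\min(s_i^{-2},s_l^{-2}).
\]
The inner sum is at least $s_i^{-2}$, and hence at least $\sigma_i^{-2}/3$. Thus $h_{ij}\le12(\sigma_i^2+\sigma_j^2)/\lambda_{ij}^2\le96/k_j$. On an exceptional edge use $h_{12}\le1$.

(2) We use the weighting argument of Combes and Thomas (1973). Put $W=[\sigma]V[\sigma]\succeq I/12$ and $z=(V^{-1}g)/\sigma$, so that $Wz=\sigma g$. Outside the diagonal blocks $\{1,2\},\{3\},\dots,\{n\}$ we have $|W_{jl}|\le4\omega_{jl}(k_jk_l)^{-1/2}$. Fix $i$, and let $F$ be diagonal with entries $\omega_{ij}^{2\epsilon}$. It is constant on each block, so the entries of $FWF^{-1}-W$ are at most $C\epsilon\,\omega_{jl}^{1/2}(k_jk_l)^{-1/2}$ in absolute value. By \eqref{eq:sums} and Schur's test with the vector $(k_j^{-1/2})$, its operator norm is at most $C\epsilon$. Fix $\epsilon$ so that this is at most $1/24$. Then
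\[
\|Fz\|^2\le C\sum_j\omega_{ij}^{4\epsilon}s_j^2g_j^2/k_j\le C\beta_i^2 .
\]
By Cauchy--Schwarz and \eqref{eq:sums}, the part of $(Wz)_i$ from outside the block of $i$ is $O(\beta_ik_i^{-1/2})$. So is $\sigma_ig_i$. Inverting the diagonal block gives $|z_i|\le C\beta_ik_i^{-1/2}$.

(3) Using $k_j\le\omega_{ij}^{-2}k_i$ and \eqref{eq:sums},
\[
s_i|g_i|\le2ik_i^{t-1}+2\sum_{j>i}\omega_{ij}k_j^{t-1}\le Ck_i^t .
\]
Hence $\beta_i\le Ck_i^t$. By (2), on nonexceptional edges $i<j$,
\begin{equation}\label{eq:proj}
|(P\gamma)_{ij}|\le C(\beta_j/k_j+\omega_{ij}\beta_i/k_i).
\end{equation}
Sum the $u$th powers, using $j\le k_j$ and $\sum_{j>i}\omega_{ij}^2\le k_i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dens}]
For (1), take $y=Ph$ and $z=h-Ph$ in Proposition \ref{prop:trial}.

For (2), use the notation above at the point $\vartheta$. Let $k_0\ge3$ be a constant to be chosen. Let $\gamma$ equal $h$ on edges with both ends in $\mathcal I=\{i:k_i>k_0\}$, and zero elsewhere. Take $y=P\gamma$ and $z=\gamma-y$. In Lemma \ref{lem:inv}, $s_j|g_j|\le C$ on $\mathcal I$ and $g_j=0$ elsewhere. Hence $\beta_i\le C\min(1,k_i/k_0)^{\epsilon/2}$, and \eqref{eq:proj} gives $|y_e|\le Ck_0^{-\epsilon/2}$ on nonexceptional edges.

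If the edge $12$ is exceptional, then $k_1=3$ and $\sum_jy_{1j}/\lambda_{1j}=g_1=0$. Since $\beta_j\le\omega_{1j}^{-\epsilon}\beta_1$, it follows from \eqref{eq:sums} and \eqref{eq:proj} that
\[
|y_{12}|\le C\sum_{j\ge3}\omega_{1j}|y_{1j}|\le C\beta_1\le Ck_0^{-\epsilon/2}.
\]
Also $\|\gamma\|_\infty\le96/k_0$. So an absolute choice of $k_0$ makes $\|y\|_\infty$ and $\|z\|_\infty$ at most $1/2$. By Lemma \ref{lem:inv} and \eqref{eq:sums},
\[
\Psi+\|y\|_3^3+\|z\|_3^3\le C\sum_ik_i^{-2}\le C/m .
\]
At most $k_0$ vertices lie outside $\mathcal I$, so $\|h-\gamma\|^2\le Ck_0\sum_jk_j^{-2}\le C/m$. Proposition \ref{prop:trial} completes the proof.
\end{proof}

\section*{Appendix C}

We use the notation of Appendix B at the true parameter. Since $m\to\infty$, there is eventually no exceptional edge. Let $U$ have rows $x_e^TV^{-1/2}/\lambda_e$. Fix $t=\min(\epsilon/4,1/20)$ and put
\[
\cB=\{\delta\in\R^n:|\delta_i|\le\sigma_ik_i^t\text{ for all }i\},\qquad y=UV^{1/2}\delta .
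\]
Thus $\lambda(\theta+\delta)=\lambda(\one+y)$. All estimates below are uniform over $\delta\in\cB$.

We have $|y_{ij}|\le4k_j^{t-1/2}$ for $i<j$, so $\|y\|_5\to0$ by \eqref{eq:sums}. If $|\gamma|\le C(y^2+h)$, then Lemma \ref{lem:inv} gives
\begin{equation}\label{eq:second}
|(V^{-1/2}U^T\gamma)_i|\le C\sigma_ik_i^{2t-1/2},\qquad \|\gamma\|_3+\|P\gamma\|_3\to0 .
\end{equation}
Put $g(y)=3-3(1+y)^{-1/3}$ and $\tau(\delta)=U^T\{g(y)-h/3\}$, so that $T=\tau(\hat\theta-\theta)$.

\begin{lemma}\label{lem:box}
(1) With probability tending to one, $\hat\theta-\theta\in\cB$. The standard Gaussian measures of $V^{1/2}\cB$ and $\tau(\cB)$ also tend to one.

(2) Uniformly on $\cB$, $\log R(\theta+\delta)=\cE(\theta)+o(1)$.
\end{lemma}

\begin{proof}
(1) The likelihood equations are $U^T\{y/(\one+y)\}=\xi$, with $\xi=U^T(\one-\lambda a)$. Consider also the equation $\tau(\delta)=\xi$, with $\xi$ standard normal. Both have the form
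\[
\delta=V^{-1/2}\xi+V^{-1/2}U^T\gamma(\delta),\qquad |\gamma(\delta)|\le C(y^2+h).
\]
The variable $(V^{-1/2}\xi)_i$ has variance at most $12\sigma_i^2$. It is Gaussian or a linear combination of independent centered exponentials. By Bernstein's inequality, $V^{-1/2}\xi\in\frac12\cB$ except with probability $C\sum_i\exp(-k_i^t/C)\to0$. On that event, \eqref{eq:second} and Brouwer's theorem give a solution in $\cB$. The solution of the likelihood equations is unique.

(2) Eventually $\theta+\cB\subset\Theta_0$, and $m(\theta+\delta)\asymp m$. By Theorem \ref{thm:dens}, it suffices to bound the change of $\cE$ along the segment from $\theta$ to $\theta+\delta$. The log weights move with a velocity $v$ satisfying $|v|\le2|y|$. At the current point put $\bar h=h+|Ph|$. The derivative of $h^TPh$ is $2(Ph)^T\dot h+2\sum_ev_e(Ph)_e(h-Ph)_e$. So Lemma \ref{lem:der} and Young's inequality give
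\[
|\dot\cE|\le C\sum_e\bar h_e^2|v_e|+C\sum_{e,f}P_{ef}^2\bar h_e|v_f|\le C\sum_e(\bar h_e^{5/2}+|v_e|^5).
\]
This tends to zero by Lemma \ref{lem:inv}(1) and (3), applied at the current point.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tv}]
Put $\phi(y)=\log(1+y)+(1+y)^{-1}-1=\frac12y^2-\frac23y^3+\frac34y^4+O(|y|^5)$.

(1) As a function of $V^{1/2}\delta$, the map $\tau$ has derivative $U^T[g'(y)]U$. On the convex set $V^{1/2}\cB$ its eigenvalues lie in $[1/2,2]$. So the map is injective there, with a $2$-Lipschitz inverse. By \eqref{eq:pstar}, the law of $T$ restricted to the event $\hat\theta-\theta\in\cB$ has density $R(\theta+\delta)e^{F}$ on $\tau(\cB)$ with respect to $N(0,I_n)$, where
\[
F=\tfrac12\|\tau(\delta)\|^2-\sum_e\phi(y_e)-D\{(\one+y)^{-1}\}+2D\{(\one+y)^{-2/3}\}.
\]
Let $h^{(1)}$ and $h^{(2)}$ be the leverages under these two reweightings. The gradient of $F$ with respect to $V^{1/2}\delta$ is $U^T$ applied to
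\[
(gg'-\phi')-[g'-\one]\{(I-P)(g-y)+Ph/3\}+\frac{4h^{(2)}-3h^{(1)}}{3(\one+y)}-\frac h3 .
\]
Both $gg'$ and $\phi'$ equal $y-2y^2+O(|y|^3)$, so the first term has norm $O(\|y\|_6^3)$. The second has norm $o(\|y\|_6)$ by H\"older's inequality and \eqref{eq:second}. By Lemma \ref{lem:der}(2) and \eqref{eq:el1}, $\|h^{(l)}-h\|^2\le C(\Psi+\|y\|_6^6)$ for $l=1,2$. The same bound holds for $\|hy\|^2$. Hence the whole gradient tends to zero in norm.

It follows that $F\circ\tau^{-1}$ is Lipschitz on $\tau(\cB)$ with constant $o(1)$. Extend it to a function $\bar F$ on $\R^n$ with the same constant. By Gaussian concentration, $\exp(\bar F-\E\bar F)\to1$ in $L^1\{N(0,I_n)\}$. By Lemma \ref{lem:box}(2), the density above is therefore a constant $c_n$ times a function that tends to $1$ in $L^1$. Lemma \ref{lem:box}(1) forces $c_n\to1$, which proves (1).

(2) Suppose that the distance tends to zero along a subsequence, and let $\delta\sim N(0,V^{-1})$. By symmetry, $\log p_\theta(\theta+\delta)-\log p_\theta(\theta-\delta)\to0$ in probability. By \eqref{eq:el3}, $-D\{(\one+y)^{-1}\}$ equals $-h^Ty$ plus a quadratic form in $y$, up to $O(\sum h_e|y_e|^3)=o(1)$ on $\cB$. So \eqref{eq:pstar} and Lemma \ref{lem:box} show that
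\[
\tfrac43\sum_ey_e^3-2h^Ty\to0
\]
in probability. For Gaussian polynomials of bounded degree, this implies convergence in $L^2$. But the component in the third Wiener chaos has variance $32B/3$. Since $V^{-1}\succeq\frac12\operatorname{diag}(1/v_{ii})$, the power mean inequality gives
\[
B=\Big\|\sum_e(V^{-1/2}x_e/\lambda_e)^{\otimes3}\Big\|^2\ge\frac18\sum_i\frac{(\sum_{j\ne i}\lambda_{ij}^{-3})^2}{v_{ii}^3}\ge\frac n{8(n-1)},
\]
a contradiction.

(3) Put $u=UV^{-1/2}c/(c^TV^{-1}c)^{1/2}$. Then $Pu=u$, $\|u\|=1$ and $u_e^2\le h_e\le C/m$. With $\delta=\hat\theta-\theta$, the ratio in question is $u^T(y-h)$. The likelihood equations give $y=y^0+P\gamma$, where $y^0=P(\one-\lambda a)$ and $\gamma=y^2/(\one+y)$. On $\cB$, by \eqref{eq:second},
\[
\|\gamma-(y^0)^2\|\le C\|y\|_6^3+\|P\gamma\|_3\|2y-P\gamma\|_6\to0 .
\]
The quadratic form $u^T(y^0)^2$ has mean $u^Th$ and variance at most $8\|P[u]P\|_2^2\le C/m$. Hence $u^T(y-h)=u^T(\one-\lambda a)+o_p(1)$, and Lyapunov's theorem completes the proof.
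\end{proof}

\end{document}
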